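# A discount-dependent minimax regret exponent for finite-action Markov decision processes with the optimal Q-function in a Matérn ball

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov decision processes; Reinforcement learning; Kriging; Minimax regret

**Abstract.** We study learning along one trajectory of a discounted Markov decision process with bounded rewards, a finite action set $A$ and arbitrary dynamics. When the optimal Q-function lies in the unit ball of a known Matérn kernel of smoothness $\nu$ on $[0,1]^d$, we prove that the minimax regret over $T$ steps is, up to logarithmic factors, $T^\alpha$ with

$$\alpha=\max\Big\{\frac{2\nu+3d}{4\nu+4d},\ \frac{\nu+d}{2\nu+d+d\ln(1/\beta)/\ln|A|}\Big\},$$

where $\beta$ is the fixed discount factor. The exponent is thus constant up to an explicit critical discount factor and increases beyond it. The same algorithm gives the sharp worst-case exponent for function classes with polynomial uniform entropy. The results are statistical, and we make no claim about running time.

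## 1. Introduction

A Markov decision process (MDP) with continuous states is usually solved by fitting a function approximator to its optimal Q-function $Q^*$. Most guarantees require either a non-expansive approximator [2] or dynamics under which every Bellman backup is easy to approximate. Hu, Yang, Hu and Peng [1] dispensed with non-expansiveness for discounted problems with finitely many actions, observed along a single trajectory. They proved convergence for positive Lipschitz transition densities and uniformly Lipschitz interpolants, implemented their method with Matérn kriging, and left a finite-time analysis open. In their proof, the Lipschitz property of the dynamics serves only to make $Q^*$ regular. This raises the question of how fast one can learn if all that is known is that $Q^*$ suits the approximator.

In this paper, we answer that question for kriging, with regret as the measure of performance. Let $\beta\in(0,1)$ be the discount factor, let $A$ be the action set, and put

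$$p_*=\frac{\ln|A|}{\ln(1/\beta)}.$$

Suppose that the rewards lie in $[-1,1]$ and that each $Q^*(\cdot,a)$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of a known Matérn kernel of smoothness $\nu$ on $[0,1]^d$. We assume no densities, recurrence or resets. Theorem 2 shows that, for fixed model parameters, the minimax regret is $T^\alpha$ up to logarithmic factors, where

$$\alpha=\max\Big\{\frac{2\nu+3d}{4\nu+4d},\ \frac{\nu+d}{2\nu+d+d/p_*}\Big\}.\tag{1}$$

The first entry already arises when actions have no influence on the state. It is the maximum exactly when $\beta\le|A|^{-d/(2\nu+3d)}$. Above this threshold, control is polynomially harder, and the discount factor and the number of actions enter the exponent itself. Theorem 3 treats any known bounded class containing $Q^*$ whose uniform entropy at accuracy $\zeta$ is $O(\zeta^{-q})$, $q>0$. There the exponent is at most $\max\{\frac{1+q}{2+q},\frac{p_*}{1+p_*}\}$, with equality for some such class.

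The mechanism is as follows. An underestimate of size $\varepsilon$ may be caused by an underestimate of size $\varepsilon\beta^{-j}$ located $j$ steps ahead, which random actions reach with probability $|A|^{-j}$. An overestimate attracts the learner and is corrected without such a search. The right amount of optimism therefore depends on the size of the error, and our algorithm sets it separately at each of $O(\ln T)$ scales. The main difficulty is to pass errors between scales with a loss of only $1+O(1/\ln T)$, because a constant loss would change the exponent.

Finite-time results under Lipschitz conditions include [3,4] for exploratory trajectories and [5] for episodic regret. Work on kernels has mainly assumed that the rewards and transition densities, or all Bellman backups, are smooth [6,8], and Vakili [7] asked for the optimal regret in such models. The closest result is that of Hu and Simchi-Levi [9], who determine the episodic minimax exponent when the rewards and transition densities belong to a Sobolev RKHS. Setting the action dimension to zero in their formula gives the first entry of (1). As $\beta\uparrow1$, the second entry increases to $(\nu+d)/(2\nu+d)$, the exponent for kernel bandits with a continuum of arms [10].

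When only $Q^*$ is modeled, learning is possible under strong coverage [11], but it can be exponentially hard even with linear features [12]. Costs of the form $|A|^{\text{horizon}}$ are classical [13,14], and the ratio $p_*$ appears in planning with a simulator [15]. To our knowledge, the interaction of this cost with the complexity of the function class had not been determined.

We remark that several of our tools come from elsewhere. The estimates are obtained by defensive forecasting [16], with tests that ignore small disagreements, as in [17]. Giving an observation to the highest bidder resembles the auctions of [18], and the unequal treatment of the two kinds of error recalls apple tasting [19]. The adaptive polynomial approximation goes back to [20]. Our lower bounds use a standard contextual bandit argument [21] and a version of the tree in [14].

Section 2 describes the algorithm, and Section 3 bounds its regret. Section 4 derives the two minimax rates, and Section 5 concludes.

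## 2. Q-learning with scale-dependent optimism

Let $S$ be a Borel state space, let $2\le|A|<\infty$, and write $H=1/(1-\beta)$. At time $t=1,2,\dots$, the learner observes $s_t$ and selects $a_t$. The reward $r_t$ and the next state $s_{t+1}$ are then drawn from an unknown kernel given $x_t=(s_t,a_t)$. The initial state is arbitrary. The function $Q^*$ is the bounded solution of

$$Q^*(x)=E[r_t+\beta V^*(s_{t+1})\mid x_t=x],\qquad V^*(s)=\max_aQ^*(s,a).$$

The regret is

$$\mathcal R_T=E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=V^*(s_t)-Q^*(x_t).$$

It differs by at most $2\|V^*\|_\infty$ from $E\sum_{t\le T}[(1-\beta)V^*(s_t)-r_t]$, the discounted regret of [22]. We write $v^+=\max\{v,0\}$, $v^-=(-v)^+$ and $\mathrm{cl}(v)=\min\{1,v^+\}$.

### 2.1. Algorithm description

Fix $T\ge3$, an accuracy $\varepsilon\in[1/T,1)$, a number $p>1$ with $p\ge p_*$, and integers $m,\kappa\ge1$. Let $\zeta_j=\varepsilon\beta^{-j}$, and let $n$ be the least integer with $\zeta_n\ge1$. For each *scale* $j=0,\dots,n-1$, the algorithm is given the following measurable objects:

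- a finite partition $\mathcal C_j$ of $S\times A$ into *cells*;
- for each cell $c$, a countable dictionary $\mathcal D_c$ of functions $f:c\to[-1,1]$, with lengths $\ell(f)\ge1$ such that $\sum_{c\in\mathcal C_j}\sum_{f\in\mathcal D_c}e^{-\ell(f)}\le1$;
- for $N_j\ge0$ of the cells, a feature map $\phi:c\to\mathbb R^m$ with $\|\phi\|\le1$.

For $0\le j\le n$, define the thresholds

$$\sigma_j=6(n-j)\zeta_j,\qquad \tau_j=\sigma_j+6\zeta_j,$$

so that $\sigma_j=\beta\tau_{j+1}$ for $j<n$. Let $J$ be the least positive integer with $n^3\beta^{(p-1)J}\le1-\beta^{p-1}$, and set

$$\Lambda=6(n+1)\beta^{-J},\qquad \rho=\frac1{6n\Lambda},\qquad \eta=\frac1{52Hn},$$

$$\iota=\ln\big(8n^2(T+n)^2T^p\big),\qquad Z_j=\frac{n(18\kappa\ln T+20H^2\iota)}{\rho\zeta_j}.$$

At time $t$, the algorithm computes estimates $Q_t(a)\in[-1,1]$ of $Q^*(s_t,a)$ and puts $V_t=\max_aQ_t(a)$. It learns from the Q-learning target and from the realized return,

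$$y_t=r_t+\beta V_{t+1},\qquad z_t=\sum_{k=0}^{n-1}\beta^kr_{t+k}.$$

It has three components.

**Local models.** These supply the optimism. Each cell $c\in\mathcal C_j$ that has features keeps a compact convex set $\Theta\subset\mathbb R^m$, initially the ball of radius $\kappa+1$ about the origin. Its *bid* at $x\in c$ is

$$\min\Big\{1,\ \max_{\theta\in\Theta}\langle\theta,\phi(x)\rangle-\sigma_j-5\zeta_j\Big\}.\tag{2}$$

An *epoch* is a period during which $\Theta$ is constant. At its start, the model chooses an $\eta$-net of $\Theta$ in the norm with unit ball $\Theta-\Theta$. By the usual volume bound, at most $(3/\eta)^m$ points of $\Theta$ are needed.

A time $t$ assigned to the model comes with a weight $u_t\in[0,1]$. It is placed in the *group* indexed by the two net points that maximize and minimize $\langle\cdot,\phi(x_t)\rangle$. It is *processed* $n$ steps later, unless the epoch has ended by then. To process it, the model forms the constraint

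$$\sum_iu_i(z_i-4\zeta_j)-Z_j\ \le\ \sum_iu_i\langle\theta,\phi(x_i)\rangle\ \le\ \sum_iu_i(y_i+\sigma_j+3\zeta_j)+2Z_j,\tag{3}$$

where $i$ runs over the processed times of that group, including $t$. If at least a fraction $\eta^m$ of the volume of $\Theta$ violates (3), that part is removed and a new epoch begins with empty groups. The model stops bidding permanently once $\Theta$ has less volume than a ball of radius $\zeta_j$.

**Exploration.** At time $t$, each scale has an intensity $\mu_{t,j}\in[0,1]$. For a candidate vector $Q\in[-1,1]^A$, let

$$g(a)=\max_bQ(b)-Q(a),\qquad \gamma_j(a)=\mu_{t,j}\,\mathrm{cl}\Big(2-\frac{g(a)}{\Lambda\zeta_j}\Big).$$

The distribution $\pi$ first gives each action the mass $\max\{\varepsilon,\gamma_0(a),\dots,\gamma_{n-1}(a)\}/|A|$. It then divides the remaining mass in proportion to $(\varepsilon-g(a))^+$. Put

$$w_j(a)=\frac{\gamma_j(a)}{|A|\pi(a)}\in[0,1].$$

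**Traders.** These correct the underestimates that the local models miss. Let $B_t(a)$ be the largest of $-1$ and the current bids at $(s_t,a)$. There is one *seller*, whose activity and stake at $a$ are

$$v(a)=\mathrm{cl}\Big(\frac{Q(a)-B_t(a)}{\varepsilon}\Big),\qquad -\varepsilon v(a)/9.$$

There is one *buyer* for each triple $(j,c,f)$ with $c\in\mathcal C_j$ and $f\in\mathcal D_c$. Its activity is zero if $(s_t,a)\notin c$, and otherwise

$$v(a)=w_j(a)\,\mathrm{cl}\Big(\frac{f(s_t,a)-Q(a)-\sigma_j-3\zeta_j}{\zeta_j}\Big).$$

Its stake is $\zeta_jv(a)/9$. Each trader $h$ has a wealth $W_t(h)$.

Below, a subscript $t$ on $g,\gamma,\pi,w$ or $v$ means evaluation at $Q=Q_t$. An omitted action means evaluation at $a_t$. All choices and ties are resolved by fixed measurable rules.

**Algorithm**

**Step 0:** Set $W_1=W_2=1/2$ for the seller, and $W_1=W_2=e^{-\ell(f)}/(2n)$ for the buyer $(j,c,f)$. Set $\lambda_{1,0}=1$, $\lambda_{1,j}=0$ for $j\ge1$, and $t=1$.

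**Step 1:** Compute $B_t(\cdot)$ and, for $i<n$,

$$\mu_{t,i}=\max\Big\{\lambda_{t,i},\ n^{-2}\max_{j<i}\beta^{i-j}\lambda_{t,j}\Big\}.\tag{4}$$

**Step 2:** Find $Q_t(\cdot)\in\prod_a[B_t(a),1]$ at which

$$\sum_hW_t(h)\,\mathrm{stake}_h(a)=0\qquad\text{for every }a\in A.\tag{5}$$

**Step 3:** Draw $a_t\sim\pi_t$ and observe $r_t,s_{t+1}$. Let $u_t$ be one minus the seller's activity. If $B_t>-1$, assign $t$ to a model with the highest bid at $x_t$, and set $u_{t,j}=u_t$ for the scale $j$ of that model. All other $u_{t,j}$ are zero. Set

$$\lambda_{t+1,0}=1,\qquad \lambda_{t+1,j+1}=\beta\max\{w_{t,j},\rho u_{t,j}\}\quad(j<n).\tag{6}$$

**Step 4:** If $t\ge2$, let $k_h$ be the stake of $h$ at time $t-1$ on $a_{t-1}$, and set $W_{t+1}(h)=W_{t-1}(h)\big(1+k_h(y_{t-1}-Q_{t-1})\big)$. Process time $t-n$ if it is due. Increase $t$ by one and return to Step 1.

Odd and even times use separate wealth accounts because $y_t$ becomes available only after $Q_{t+1}(\cdot)$ has been chosen. In the analysis we let the algorithm continue past time $T$.

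## 3. Regret analysis

Let $\mathscr F_t$ be the history up to and including $a_t$. Define

$$\xi_t=r_t+\beta V^*(s_{t+1})-Q^*(x_t),\qquad D_t=V^*(s_t)-V_t,\qquad e_t(a)=Q^*(s_t,a)-Q_t(a).$$

Then $E[\xi_t\mid\mathscr F_t]=0$, and

$$y_t=Q^*(x_t)+\xi_t-\beta D_{t+1},\tag{7}$$

$$z_t=Q^*(x_t)+\sum_{k=0}^{n-1}\beta^k\xi_{t+k}-\sum_{k=1}^{n-1}\beta^k\Delta_{t+k}-\beta^nV^*(s_{t+n}).\tag{8}$$

The notation $\tilde O(\cdot)$ hides a factor $C(\ln T)^C$, where $C$ depends only on $\beta,|A|,p,m,\kappa$. In particular, $n,\Lambda,\rho^{-1},\eta^{-1},\iota$ and $\zeta_jZ_j$ are all $\tilde O(1)$.

**Assumptions:**

**A1.** *$|r_t|\le1$ and $|Q^*|\le1$.*

**A2.** *For every $j<n$ and $c\in\mathcal C_j$, there is $f_c\in\mathcal D_c$ with $\sup_c|f_c-Q^*|\le\zeta_j$. Call $c$* regular *if it has features, $\ell(f_c)\le\kappa\ln T$, and $\sup_c|\langle\theta_c,\phi\rangle-Q^*|\le\zeta_j$ for some $\|\theta_c\|\le\kappa$. The sum of $\ell(f_c)$ over the irregular cells of $\mathcal C_j$ is at most $M_j$.*

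A2 concerns the single function $Q^*$. The algorithm knows neither $M_j$ nor which cells are regular.

We first show that the algorithm is well defined and that no trader can become rich.

**Lemma 1.** *Under A1, equation (5) has a solution. For every $t'$, the seller's activities satisfy*

$$\sum_{t\le t'}(1-u_t)(Q_t-y_t)\le\varepsilon t'+13/\varepsilon,\tag{9}$$

*and those of the buyer $(j,c,f)$ satisfy*

$$\sum_{t\le t'}v_t(y_t-Q_t)\le\zeta_j\sum_{t\le t'}v_t+18\big(\ell(f)+\ln 2n\big)/\zeta_j.\tag{10}$$

**Proof.** Suppose inductively that the wealths $W_t(h)$ are positive and have sum at most one. The left side $G_a(Q)$ of (5) is continuous in $Q$, because $\pi(a)\ge\varepsilon/|A|$ and the series converges uniformly. If $Q(a)=B_t(a)$, the seller is inactive and $G_a\ge0$. If $Q(a)=1$, all buyers are inactive and $G_a\le0$. The Poincaré–Miranda theorem gives a common zero.

Since $|y_t-Q_t|\le3$, each wealth is multiplied by a factor in $[2/3,4/3]$. By (5), the total wealth is unchanged. This completes the induction and shows that $W_t(h)\le1$ for every $h$.

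Now take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/3$, together with $v_t^2\le v_t$. For a buyer, summing over the times of one parity gives

$$\frac{\zeta_j}9\sum v_t(y_t-Q_t)-\frac{\zeta_j^2}9\sum v_t\le\ell(f)+\ln2n.$$

Adding the two parities proves (10). The same computation for the seller proves (9), since $18\ln2<13$. ∎

The next lemma controls the noise. For each $j<n$ and $t_0\le T+n$, consider two weight sequences, both zero before $t_0$. The first is the activity of the buyer $(j,c,f_c)$, where $c\in\mathcal C_j$ contains $x_{t_0}$. The second equals $u_{t,j}$ at the times placed in the same group as $t_0$, and zero at other times.

**Lemma 2.** *Under A1 and A2, there is an event $\mathcal G$ with $P(\mathcal G^c)\le T^{-p}/(2(T+n))$ on which every such sequence $(v_t)$ satisfies*

$$\Big|\sum_{t\le t'}v_t\xi_{t+k}\Big|\le\frac{\zeta_j}H\sum_{t\le t'}v_t+\frac{2H\iota}{\zeta_j}\qquad\text{for all }t'\text{ and }0\le k<n.$$

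**Proof.** The weight $v_t\in[0,1]$ is $\mathscr F_t$-measurable. Given $\mathscr F_{t+k}$, the variable $\xi_{t+k}$ is centered and lies in an interval of length at most 4. By Hoeffding's lemma, $\exp\big(\sum_{t\le t'}(\pm b\,v_t\xi_{t+k}-2b^2v_t)\big)$ is a supermartingale for every $b>0$. Apply Ville's inequality with $b=\zeta_j/(2H)$. The union over sequences, lags and signs has probability at most $4n^2(T+n)e^{-\iota}$. ∎

We now bound the cost of optimism. The bound is pathwise and does not require the cells to be regular.

**Lemma 3.** *Under A1,*

$$\sum_{t\le T}\sum_{j<n}u_{t,j}\big(B_t-y_t+\zeta_j-4\eta(y_t-z_t)\big)\le\tilde O\Big(\sum_{j<n}N_j/\zeta_j\Big).\tag{11}$$

**Proof.** Fix a model of scale $j$, an epoch, and a group with net points $\theta^+,\theta^-$. Let sums run over the times of this group that were processed by step $T$ without ending the epoch, and suppose there is at least one. Write $I^-$ and $I^+$ for the left and right sides of (3), and put $\Phi=\sum u_i\phi(x_i)$. For $v\in\mathbb R^m$, let

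$$\mathrm{top}(v)=\max_{\theta\in\Theta}\langle\theta,v\rangle,\qquad \mathrm{wid}(v)=\mathrm{top}(v)+\mathrm{top}(-v).$$

Let $\Omega=\sum u_i\,\mathrm{wid}(\phi(x_i))$.

By the net property, $\theta^+$ maximizes and $\theta^-$ minimizes each $\langle\cdot,\phi(x_i)\rangle$ over $\Theta$, up to $\eta\,\mathrm{wid}(\phi(x_i))$. Hence

$$\sum u_i\,\mathrm{top}(\phi(x_i))\le\mathrm{top}(\Phi)+\eta\Omega,\qquad (1-2\eta)\Omega\le\mathrm{wid}(\Phi)\le\Omega.$$

Shrink $\Theta$ by the factor $\eta$ toward a maximizer of $\langle\cdot,\Phi\rangle$. The resulting subset has a fraction $\eta^m$ of the volume, so some point of it satisfies (3). Therefore $I^+\ge\mathrm{top}(\Phi)-\eta\,\mathrm{wid}(\Phi)$. In the same way, $I^-\le-\mathrm{top}(-\Phi)+\eta\,\mathrm{wid}(\Phi)$. It follows that $I^+-I^-\ge(1-2\eta)^2\Omega\ge\Omega/2$, and

$$\sum u_i\,\mathrm{top}(\phi(x_i))\le I^++2\eta\Omega\le I^++4\eta(I^+-I^-).$$

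Here $I^+-I^-=\sum u_i(y_i-z_i+\sigma_j+7\zeta_j)+3Z_j$, and $4\eta(\sigma_j+7\zeta_j)\le\zeta_j$. By (2), these times contribute at most $2Z_j+12\eta Z_j\le3Z_j$ to (11).

An epoch has at most $(3/\eta)^{2m}$ groups. At most $n+1$ of its times have been left out, and each contributes at most 5. Every completed epoch multiplies the volume by at most $1-\eta^m$, so the model has at most $1+m\eta^{-m}\ln((\kappa+1)T)$ epochs. Its total contribution is thus $\tilde O(1/\zeta_j)$. ∎

We turn to underestimation. Define

$$X_j=E\sum_{t\le T+j}w_{t,j}(e_t-\tau_j)^+\quad(j<n),\qquad P_j=E\sum_{t\le T+j}\lambda_{t,j}(D_t-\tau_j)^+\quad(j\le n).$$

Since $\tau_n\ge6$ and $|D_t|\le2$, we have $P_n=0$. The following lemma is the central step. Its factor is close to one, and regular cells contribute nothing to its additive term.

**Lemma 4.** *Under A1 and A2, for every $j<n$,*

$$X_j\le(1+1/n)P_{j+1}+38H^2\iota M_j/\zeta_j+T^{-p}.$$

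**Proof.** Work on $\mathcal G$ and fix $c\in\mathcal C_j$. With sums over the times $t\le T+j$ at which $x_t\in c$, let

$$X_c=\sum w_{t,j}(e_t-\tau_j)^+,\qquad Y_c=\sum\max\{w_{t,j},\rho u_{t,j}\}(\beta D_{t+1}-\sigma_j)^+.$$

By (6) and $\sigma_j=\beta\tau_{j+1}$, we have $E\sum_cY_c\le P_{j+1}$.

Let $v_t$ be the activity of the buyer $(j,c,f_c)$. By (7), $y_t-Q_t=e_t+\xi_t-\beta D_{t+1}$. Thus (10) and Lemma 2 give

$$\sum v_t(e_t-\sigma_j-2\zeta_j)\le\sum v_t(\beta D_{t+1}-\sigma_j)+\big(18\ell(f_c)+20H^2\iota\big)/\zeta_j.$$

Because $|f_c-Q^*|\le\zeta_j$, we have $v_t=0$ when $e_t\le\sigma_j+2\zeta_j$, and $v_t=w_{t,j}$ when $e_t>\tau_j$. Also $0\le v_t\le w_{t,j}$. Consequently,

$$X_c\le Y_c+\big(18\ell(f_c)+20H^2\iota\big)/\zeta_j.\tag{12}$$

We use (12) as it stands for irregular cells. For a regular cell there are two cases.

Suppose first that $Y_c>\rho Z_j$. The last term of (12) is at most $\rho Z_j/n$, so $X_c\le(1+1/n)Y_c$.

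Suppose next that $Y_c\le\rho Z_j$. Then $\sum u_{t,j}(\beta D_{t+1}-\sigma_j)^+\le Z_j$. Take any $\theta$ with $\|\theta-\theta_c\|\le\zeta_j$, so that $|\langle\theta,\phi\rangle-Q^*|\le2\zeta_j$ on $c$. For any constraint (3) formed by this model up to time $T+j$, equation (7) and Lemma 2 give

$$\sum u_i\langle\theta,\phi(x_i)\rangle\le\sum u_i(y_i-\xi_i+\beta D_{i+1}+2\zeta_j)\le\sum u_i(y_i+\sigma_j+3\zeta_j)+2Z_j.$$

Similarly, (8), Lemma 2 and $\beta^n\le\varepsilon\le\zeta_j$ give

$$\sum u_iz_i\le\sum u_i\big(Q^*(x_i)+2\zeta_j\big)+2H^2\iota/\zeta_j\le\sum u_i\big(\langle\theta,\phi(x_i)\rangle+4\zeta_j\big)+Z_j.$$

So the ball of radius $\zeta_j$ about $\theta_c$ remains in $\Theta$. The model keeps bidding, and by (2) its bid is at least $Q^*-\tau_j$ throughout $c$. Since $Q_t\ge B_t$, we obtain $X_c=0$.

Now sum over the cells and take expectations. On $\mathcal G^c$ we have $\sum_cX_c\le2(T+n)$, which contributes at most $T^{-p}$. ∎

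Exploration links $P_j$ back to the quantities $X_i$, which closes the recursion.

**Lemma 5.** *Under A1 and A2,*

$$E\sum_{t\le T}D_t^+=\tilde O\Big(\varepsilon T+\sum_{j<n}\beta^{-pj}M_j/\zeta_j\Big).$$

**Proof.** Fix $t$ and $j<n$. Let $a^*$ be optimal at $s_t$ and put $g=g_t(a^*)$, so that $e_t(a^*)=D_t+g$. If $g\le\Lambda\zeta_j$, then

$$\lambda_{t,j}(D_t-\tau_j)^+\le\gamma_{t,j}(a^*)\big(e_t(a^*)-\tau_j\big)^+.$$

Otherwise, let $i$ be the largest integer with $6(n+1)\zeta_i\le g$. Since $\Lambda\zeta_j<g\le2$, we have $j+J\le i<n$. Moreover, $\tau_i\le g\le\Lambda\zeta_i$. By (4),

$$\lambda_{t,j}(D_t-\tau_j)^+\le n^2\beta^{j-i}\gamma_{t,i}(a^*)\big(e_t(a^*)-\tau_i\big)^+.$$

For every $i$, the mean of $w_{t,i}(e_t-\tau_i)^+$ over the draw of $a_t$ equals $|A|^{-1}\sum_a\gamma_{t,i}(a)(e_t(a)-\tau_i)^+$. Summing over $t\le T+j$ therefore yields

$$P_j\le|A|\Big(X_j+n^2\sum_{j+J\le i<n}\beta^{j-i}X_i\Big).$$

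Let $\bar X_j=\max_{j\le i<n}\beta^{-pi}X_i$ and $\bar X_n=0$. By the choice of $J$,

$$\beta^{-pj}P_j\le|A|\bar X_j\Big(1+n^2\sum_{k\ge J}\beta^{(p-1)k}\Big)\le|A|(1+1/n)\bar X_j.$$

This also holds for $j=n$. We have $|A|\beta^p\le1$, and $\beta^{-pj}\le T^p$ for $j<n$. Lemma 4 now gives

$$\bar X_j\le(1+1/n)^2\bar X_{j+1}+38H^2\iota\,\beta^{-pj}M_j/\zeta_j+1.$$

Iterating loses at most the factor $(1+1/n)^{2n}\le e^2$. Finally, $\lambda_{t,0}=1$ implies $E\sum_{t\le T}D_t^+\le\tau_0T+P_0\le6(n+1)\varepsilon T+2|A|\bar X_0$. The claim follows because $\varepsilon T\ge1$. ∎

It remains to bound the cost of exploration. Let $K_j=\zeta_jE\sum_{t\le T}u_{t,j}$ and $K=\sum_{j<n}K_j$.

**Lemma 6.** *Under A1, $E\sum_{t\le T}g_t\le(3+6n\Lambda)\varepsilon T+K$.*

**Proof.** Let $C_j=\zeta_jE\sum_{t\le T}\lambda_{t,j}$ and $C'_j=\zeta_jE\sum_{t\le T}\mu_{t,j}$. Then $C_0=\varepsilon T$, and (4) gives

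$$C'_j\le C_j+n^{-2}\sum_{i<j}C_i\le(1+1/n)\max_{i\le j}C_i.$$

Since $Ew_{t,j}\le E\mu_{t,j}$, equation (6) gives $C_{j+1}\le C'_j+\rho K_j$. By induction, $C'_j\le e(\varepsilon T+\rho K)$ for all $j<n$.

The definition of $\pi_t$ implies $\sum_a\pi_t(a)g_t(a)\le3\varepsilon+2\Lambda\sum_j\zeta_j\mu_{t,j}$. Hence $E\sum_{t\le T}g_t\le3\varepsilon T+6n\Lambda(\varepsilon T+\rho K)$, and $6n\Lambda\rho=1$. ∎

We can now prove the general regret bound. It charges once for each local model at scale $j$, and $\beta^{-pj}\ge|A|^j$ times for the complexity that those models miss.

**Theorem 1.** *Suppose that A1 and A2 hold. Then, for arbitrary dynamics and every initial state, the algorithm satisfies*

$$\mathcal R_T=\tilde O\Big(\varepsilon T+\sum_{j<n}\frac{N_j+(\zeta_j/\varepsilon)^pM_j}{\zeta_j}\Big).$$

**Proof.** Write $\mathsf D^\pm=E\sum_{t\le T}D_t^\pm$. By (7),

$$Q_t-y_t=\Delta_t-g_t-D_t+\beta D_{t+1}-\xi_t.$$

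Summing and using $|D_t|\le2$, we obtain

$$\mathcal R_T+(1-\beta)\mathsf D^-\le\mathsf D^++E\sum_{t\le T}g_t+E\sum_{t\le T}(Q_t-y_t)+4.\tag{13}$$

If $u_t>0$, then $Q_t\le B_t+\varepsilon$. Hence

$$Q_t-y_t\le(1-u_t)(Q_t-y_t)+u_t(B_t-y_t)+\varepsilon.$$

The first term on the right is handled by (9). We split the second according to whether $t$ was assigned to a model.

At an unassigned time, $B_t=-1\le Q^*(x_t)$. By (7), these times contribute at most $\mathsf D^++2$ in expectation.

For the assigned times we use Lemma 3. By (7), (8) and the $\mathscr F_t$-measurability of $u_{t,j}$,

$$E\sum_{t\le T}\sum_ju_{t,j}(y_t-z_t)\le\mathsf D^-+2+H(\mathcal R_T+2n)+\varepsilon T.$$

Combining these bounds gives

$$E\sum_{t\le T}(Q_t-y_t)\le\mathsf D^+-K+4\eta(\mathsf D^-+H\mathcal R_T)+\tilde O\Big(\varepsilon T+\frac1\varepsilon+\sum_j\frac{N_j}{\zeta_j}\Big).$$

Insert this and Lemma 6 into (13). The terms in $K$ cancel. The terms in $\mathsf D^-$ and $\mathcal R_T$ are absorbed on the left, because $4\eta\le(1-\beta)/2$. Lemma 5 bounds $\mathsf D^+$. Finally, $1/\varepsilon$ is covered by the term $j=0$, since $N_0+M_0\ge1$. ∎

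## 4. Two minimax rates

We begin with two families of hard problems. Both have deterministic transitions on a finite set of *nodes* in $S$, and all other states lead to the initial node. Given a measurable $f:S\times A\to[-\frac12,\frac12]$, let the reward at $x$ take the values $\pm1$ with mean

$$f(x)-\beta\max_bf(s',b),$$

where $s'$ is the successor of $x$. Then $Q^*=f$, and only the values of $f$ at the nodes affect the trajectory.

Fix an action, labeled 1, and an amplitude $0<\delta\le1/4$. Two laws on $\{\pm1\}$ whose means lie in $[-\frac12,\frac12]$ and differ by $2\delta$ have Kullback–Leibler divergence at most $6\delta^2$, by comparison with the $\chi^2$ divergence.

A *cycle* has $N$ nodes, visited in turn whatever the actions. For $\omega\in\{\pm1\}^N$, put $f_\omega(i,1)=\omega_i\delta$ and $f_\omega(i,a)=-\omega_i\delta$ for $a\ne1$.

**Lemma 7.** *If $24\delta^2T\le N\le T$, every algorithm has $\mathcal R_T\ge\delta T/2$ for some $\omega$.*

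**Proof.** Changing $\omega_i$ changes only the rewards at node $i$, which is visited at most $2T/N$ times. The two laws of the trajectory have divergence at most $12\delta^2T/N\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly distributed $\omega$, the action at each time is therefore suboptimal with probability at least $1/4$. Each such action costs $2\delta$. ∎

A *tree* is the complete $|A|$-ary tree of depth $k$, with $N=|A|^k$ leaves. The process starts at the root, actions select children, and every action at a leaf returns to the root. Taking action 1 at a leaf is called a *pull*.

For a leaf $\omega$, define $f_\omega$ as follows. It equals $\delta$ for a pull at $\omega$ and $-\delta$ for every other pull. At the ancestor of $\omega$ of depth $i<k$, it equals $\beta^{k-i}\delta$ for the action leading toward $\omega$. All other values at nodes are zero.

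**Lemma 8.** *If $N\ge8$ and $T\ge(k+1)N^{1+1/p_*}\delta^{-2}$, every algorithm has $\mathcal R_T\ge N/(384\delta)$ for some $\omega$.*

**Proof.** The mean rewards are zero at internal nodes and $f_\omega-\beta^{k+1}\delta$ at leaves. Let $P_0$ be the law of the trajectory when every pull has mean $-\delta-\beta^{k+1}\delta$ and all other rewards are unchanged. Model $\omega$ differs from this reference only in the pulls at $\omega$.

Put $n_0=\lfloor N/(48\delta^2)\rfloor\ge N/(96\delta^2)$. Stop after the $n_0$th pull or at time $T$, whichever comes first, and let $L_\omega$ count the pulls at $\omega$ until then. Some $\omega$ has $E_0L_\omega\le n_0/N$. For this $\omega$, the divergence of the stopped laws is at most $6\delta^2n_0/N\le1/8$. The inequalities of Markov and Pinsker give

$$P_\omega(L_\omega\ge n_0/2)\le2/N+1/4\le1/2.$$

Suppose that $L_\omega<n_0/2$. If at least $n_0$ pulls occur by time $T$, then at least $n_0/2$ of them cost $\delta$ each. Otherwise, at least $\lfloor T/(k+1)\rfloor-n_0$ complete passes through the tree contain no pull at $\omega$, and each costs at least $\beta^k\delta$. Since $N^{1/p_*}=\beta^{-k}$, there are at least $\beta^{-k}n_0$ such passes. In both cases $\sum_t\Delta_t\ge\delta n_0/2$. Hence $\mathcal R_T\ge\delta n_0/4$. ∎

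Now let $S=[0,1]^d$. Let $\mathcal H$ be the RKHS of a Matérn kernel with smoothness $\nu>0$, unit variance and a fixed length scale. Then $\|f\|_\infty\le\|f\|_{\mathcal H}$, and $\mathcal H$ is the $L^2$-Sobolev space of order $\nu+d/2$ on $S$, with an equivalent norm [23].

**Theorem 2.** *Fix $\beta\in(0,1)$, $2\le|A|<\infty$ and the kernel. Consider all MDPs on $[0,1]^d$ with rewards in $[-1,1]$ and $\max_a\|Q^*(\cdot,a)\|_{\mathcal H}\le1$. With $\alpha$ as in (1), there are constants $c,C>0$ such that, for all sufficiently large $T$,*

$$\frac{c\,T^\alpha}{\ln T}\le\inf_{\rm algorithms}\ \sup_{{\rm MDPs},\,s_1}\mathcal R_T\le C\,T^\alpha(\ln T)^C.$$

**Proof.** Constants in this proof may depend on $\beta$, $|A|$, $d$ and the kernel.

*Approximation.* Let $|f|_I$ be the Sobolev seminorm of order $\nu+d/2$ on a cube $I$, in the Slobodeckij sense if the order is fractional. Polynomials will have degree less than $\nu+d/2$. If $I$ has side $h$, the Bramble–Hilbert lemma [24], the Sobolev embedding and scaling give

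$$\inf_{P\text{ polynomial}}\ \sup_I|f-P|\le Ch^\nu|f|_I.$$

For cubes with disjoint interiors, $\sum_I|f|_I^2\le C\|f\|_{\mathcal H}^2$.

Fix a scale and write $\zeta=\zeta_j$. Call a pair $(I,a)$, with $I$ a dyadic cube, *rough* if no polynomial is within $\zeta/2$ of $Q^*(\cdot,a)$ on $I$. There are at most $Ch^{2\nu}\zeta^{-2}$ rough pairs of side $h$. Summing a geometric series, there are at most

$$C_1h^{2\nu}\zeta^{-2}\tag{14}$$

rough pairs of side at most $h$.

Let $p=\max\{p_*,2\}$ and $\Gamma=(\zeta/\varepsilon)^p$. Put

$$h_1=(\zeta^2/\Gamma)^{1/(2\nu+d)},\qquad h_2=c_1\zeta^{1/\nu},$$

where $0<c_1\le1$ and $C_1c_1^{2\nu}<1$. Let $h$ be the largest dyadic side not exceeding $\max\{h_1,h_2\}$. The cells are the sets $I\times\{a\}$ with $I$ of side $h$, with boundaries assigned in a fixed way.

Every cell has as features the $m$ monomials in coordinates rescaled to the unit cube, divided by $\sqrt m$. A polynomial within $1/2$ of $Q^*$ on a cube has coefficient norm at most a constant $\kappa_0$ in this basis. Take a $\zeta/2$-net of the ball of radius $\kappa_0$, with at most $(CT)^m$ points.

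A dictionary element is a finite dyadic subdivision of the cell together with a net polynomial on each piece, truncated to $[-1,1]$. A prefix code describes the cell and an element whose subdivision tree has $b$ vertices with length at most $Cb\ln T$. To obtain $f_c$, subdivide until no piece is rough. If $\kappa$ is a large enough constant, every cell that is not rough is regular. Thus A2 holds with $M_j$ equal to $C\ln T$ times the number of rough pairs of side at most $h$.

If $h_2\ge h_1$, that number is zero by (14). Otherwise, $\Gamma M_j\le C\Gamma h_1^{2\nu}\zeta^{-2}\ln T=Ch_1^{-d}\ln T$. In both cases,

$$\frac{N_j+\Gamma M_j}\zeta\le\frac{C\ln T}\zeta\min\Big\{(\Gamma\zeta^{-2})^{d/(2\nu+d)},\ \zeta^{-d/\nu}\Big\}.\tag{15}$$

*Upper bound.* The two entries of the minimum agree at $\zeta_*=\varepsilon^{p\nu/(p\nu+d)}$. For $\zeta\ge\zeta_*$ use the second entry, which makes the bound decreasing in $\zeta$. For $\varepsilon\le\zeta\le\zeta_*$ use the first, which makes it a power of $\zeta$ and hence maximal at an endpoint. So (15) is at most $C\varepsilon^{-\vartheta}\ln T$, where

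$$\vartheta=\max\Big\{\frac{2\nu+3d}{2\nu+d},\ \frac{p(\nu+d)}{p\nu+d}\Big\}.$$

The first entry is the maximum exactly when $p\le3+2\nu/d$, so replacing $p$ by $p_*$ does not change $\vartheta$. Take $\varepsilon=T^{-1/(1+\vartheta)}$ in Theorem 1. Since $\vartheta/(1+\vartheta)=\alpha$, the upper bound follows.

*Lower bound.* Let $\psi$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to one at the origin. For distinct points $s^i$ of a grid of spacing $h\le1$,

$$\Big\|\sum_ib_i\,\psi\big((\cdot-s^i)/h\big)\Big\|_{\mathcal H}\le Ch^{-\nu}\Big(\sum_ib_i^2\Big)^{1/2}.\tag{16}$$

Indeed, the supports are disjoint, so the Sobolev norm of each integer order $l\ge0$ is at most $C_lh^{d/2-l}\|b\|$. Interpolation gives the order $\nu+d/2$.

Place a cycle with $N=\lceil T^{d/(2\nu+2d)}\rceil$ nodes on a grid of spacing comparable to $N^{-1/d}$. Take $\delta=c_2N^{-1/2-\nu/d}$ with $c_2$ small. By (16), each $f_\omega(\cdot,a)$ has an extension of norm at most $1/2$. Lemma 7 applies and gives regret at least $cT^{(2\nu+3d)/(4\nu+4d)}$.

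For a tree, again use a grid of spacing comparable to $N^{-1/d}$. Place the internal nodes where the first coordinate is at most $1/3$, and the leaves where it is at least $2/3$. Fix a smooth function $\psi_0$ equal to zero on the first region and to one on the second.

After adding $\delta\psi_0$ to $f_\omega(\cdot,1)$, the only nonzero values at nodes are $2\delta,\beta\delta,\dots,\beta^k\delta$. By (16), each $f_\omega(\cdot,a)$ therefore has an extension of norm at most $C\delta N^{\nu/d}$. This is at most $1/2$ for $\delta=c_3N^{-\nu/d}$ with $c_3$ small.

Choose the largest $k$ allowed by Lemma 8. Then $N^{1+2\nu/d+1/p_*}\ge cT/\ln T$, and the regret is at least

$$cN^{1+\nu/d}\ge c'\,(T/\ln T)^{(\nu+d)/(2\nu+d+d/p_*)}.$$

The two families together prove the lower bound. ∎

Table 1 evaluates (1) for the state dimension and the number of actions of the inventory example in [1]. The values come from the formula and do not assert that this particular example lies in the Matérn ball.

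**Table 1.** The exponent for $d=4$, $|A|=5$ and $\nu=5/2$. The critical discount factor is about $0.685$.

| $\beta$ | at most critical | 0.8 | 0.9 | 0.99 | limit as $\beta\uparrow1$ |
|---|---|---|---|---|---|
| $\alpha$ | 0.654 | 0.680 | 0.702 | 0.720 | 0.722 |

Theorem 1 also applies to approximators with no local structure. Let $\mathcal N(\mathcal F,\zeta)$ denote the covering number of $\mathcal F$ in the uniform norm.

**Theorem 3.** *Fix $\beta\in(0,1)$, $2\le|A|<\infty$ and $q>0$, and put*

$$\alpha_q=\max\Big\{\frac{1+q}{2+q},\ \frac{p_*}{1+p_*}\Big\}.$$

*Let $\mathcal F$ be a known class of measurable functions $S\times A\to[-1,1]$ with $\ln\mathcal N(\mathcal F,\zeta)=O(\zeta^{-q})$. Then regret $CT^{\alpha_q}(\ln T)^C$ is attainable uniformly over all MDPs with rewards in $[-1,1]$ and $Q^*\in\mathcal F$. For some such class, every algorithm has worst-case regret at least $T^{\alpha_q}(\ln T)^{-C}$ for all sufficiently large $T$.*

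**Proof.** At each scale use one cell, no features, and a $\zeta_j$-cover as the dictionary. Then $N_j=0$ and $M_j\le C\zeta_j^{-q}$. With $p=\max\{p_*,1+q\}$, each term of the sum in Theorem 1 is at most $C\varepsilon^{-p}$. Taking $\varepsilon=T^{-1/(1+p)}$ proves the upper bound.

For the lower bound, let $S=\mathbb N$. Let $\mathcal F$ contain the functions of every cycle, with $\delta=N^{-1/q}/5$, and of every tree, with $\delta=k^{-1/q}/5$, all extended by zero. Those with $\delta\le\zeta$ are within $\zeta$ of zero. At most $\exp(C\zeta^{-q})$ others remain, so the entropy condition holds.

Lemma 7 with $N=\lceil T^{q/(2+q)}\rceil$ gives regret at least $cT^{(1+q)/(2+q)}$. The largest depth allowed by Lemma 8 has $k=O(\ln T)$ and $N^{1+1/p_*}\ge T(\ln T)^{-C}$, which gives the second exponent. ∎

## 5. Conclusions

We have determined, up to logarithmic factors, the minimax regret along a single trajectory of a discounted finite-action MDP with bounded rewards, when $Q^*$ lies in a known Matérn ball and the dynamics are arbitrary. Up to an explicit discount factor, the influence of actions on future states does not affect the exponent. Beyond it, the exponent increases with both the discount factor and the number of actions. A similar transition governs the worst case over classes of given polynomial entropy.

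Our algorithm requires the function class to be known and solves a fixed-point problem over large dictionaries. We have also not optimized the dependence of the constants on $1/(1-\beta)$. It remains open whether a practical method built on kriging updates, such as a variant of the algorithm in [1], can attain (1).

## References

[1] J. Hu, X. Yang, J.-Q. Hu, Y. Peng, A Q-learning algorithm for Markov decision processes with continuous state spaces, Systems Control Lett. 187 (2024) 105782.

[2] G.J. Gordon, Stable function approximation in dynamic programming, in: International Conference on Machine Learning, 1995.

[3] D. Shah, Q. Xie, Q-learning with nearest neighbors, in: Advances in Neural Information Processing Systems, 2018.

[4] P. Zhao, L. Lai, Minimax optimal Q learning with nearest neighbors, arXiv:2308.01490.

[5] S.R. Sinclair, S. Banerjee, C.L. Yu, Adaptive discretization for episodic reinforcement learning in metric spaces, Proc. ACM Meas. Anal. Comput. Syst. 3 (3) (2019).

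[6] Z. Yang, C. Jin, Z. Wang, M. Wang, M.I. Jordan, Provably efficient reinforcement learning with kernel and neural function approximations, in: Advances in Neural Information Processing Systems, 2020.

[7] S. Vakili, Open problem: Order optimal regret bounds for kernel-based reinforcement learning, in: Conference on Learning Theory, 2024.

[8] D. Maran, A.M. Metelli, M. Papini, M. Restelli, Local linearity: the key for no-regret reinforcement learning in continuous MDPs, in: Advances in Neural Information Processing Systems, 2024.

[9] H. Hu, D. Simchi-Levi, Minimax regret for Sobolev kernel-based reinforcement learning, arXiv:2610.34045.

[10] J. Scarlett, I. Bogunovic, V. Cevher, Lower bounds on regret for noisy Gaussian process bandit optimization, in: Conference on Learning Theory, 2017.

[11] T. Xie, N. Jiang, Batch value-function approximation with only realizability, in: International Conference on Machine Learning, 2021.

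[12] G. Weisz, P. Amortila, C. Szepesvári, Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions, in: Algorithmic Learning Theory, 2021.

[13] M. Kearns, Y. Mansour, A.Y. Ng, Approximate planning in large POMDPs via reusable trajectories, in: Advances in Neural Information Processing Systems, 1999.

[14] A. Krishnamurthy, A. Agarwal, J. Langford, PAC reinforcement learning with rich observations, in: Advances in Neural Information Processing Systems, 2016.

[15] S. Bubeck, R. Munos, Open loop optimistic planning, in: Conference on Learning Theory, 2010.

[16] V. Vovk, A. Takemura, G. Shafer, Defensive forecasting, in: Artificial Intelligence and Statistics, 2005.

[17] P. Amortila, T. Cao, A. Krishnamurthy, Mitigating covariate shift in misspecified regression with applications to reinforcement learning, in: Conference on Learning Theory, 2024.

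[18] C. Oesterheld, A. Demski, V. Conitzer, A theory of bounded inductive rationality, in: Theoretical Aspects of Rationality and Knowledge, 2023.

[19] D.P. Helmbold, N. Littlestone, P.M. Long, Apple tasting, Inform. and Comput. 161 (2000) 85–139.

[20] M.S. Birman, M.Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[21] P. Rigollet, A. Zeevi, Nonparametric bandits with covariates, in: Conference on Learning Theory, 2010.

[22] S. Liu, H. Su, Regret bounds for discounted MDPs, arXiv:2002.05138.

[23] M. Kanagawa, P. Hennig, D. Sejdinovic, B.K. Sriperumbudur, Gaussian processes and kernel methods: A review on connections and equivalences, arXiv:1807.02582.

[24] T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp. 34 (1980) 441–463.
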